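# Sharp decay conditions on the inertia in a Halpern-type splitting algorithm in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eslamian's algorithm for the generalized multiple-set split feasibility problem works in 2-uniformly convex and uniformly smooth Banach spaces. It uses anchoring weights $\alpha_n$ and an inertial term of norm $o(\alpha_n)$ that points back towards the previous iterate. We determine how large this term may be when it points forward, as in Polyak's method. We keep the other hypotheses, add a relative margin to one step size, and take inertial coefficients $0\le\theta_n\le\theta^*<1$. Strong convergence then holds if the inertial term has norm $o(\sqrt{\alpha_n})$, if $\theta_n=O(\sqrt{\alpha_n})$, or if the space is $p$-uniformly smooth and $\theta_n=o(\alpha_n^{1/p-1/2})$. For $1<p<2$ and regularly decaying parameters, including power laws, all three orders are optimal over the respective classes of spaces. The counterexamples use one maximal monotone operator, a norm on $\ell_2$ arbitrarily close to the usual one, and a sufficiently late starting index. In one such space, every constant inertia $\theta\in(0,1)$ admits an unbounded orbit.

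**Mathematics Subject Classification:** 47H05; 47J25; 46B20

**Keywords:** Inertial method; Halpern iteration; Split feasibility problem; Maximal monotone operator; Uniformly smooth Banach space

## 1 Introduction

Let $E$ be a real Banach space with normalized duality mapping $J$. Variational inequalities, convex minimization and convex feasibility can all be written as inclusions $0\in Ax+Bx$ with monotone operators $A$ and $B$. Kimura and Nakajo [1] treated inverse strongly monotone $A$ and maximal monotone $B$. They proved that a forward–backward method with a Halpern anchor converges strongly when $E$ is 2-uniformly convex and uniformly smooth.

Inertial methods go back to Polyak [2]. In a Hilbert space, Alvarez and Attouch [3] studied

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(I+\lambda_nB)^{-1}w_n .$$

They obtained weak convergence when $\theta_n$ is nondecreasing with supremum below $1/3$. They also obtained it when $\sup\theta_n<1$ and $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$. Lorenz and Pock [4] gave a forward–backward version.

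Eslamian [5] combined these ideas to find a point of

$$\Omega=\{x\in E:\ 0\in(A_i+B_i)x,\ \ T_ix\in\operatorname{Fix}(U_i),\ \ i=1,\dots,m\}.$$

Here the $T_i:E\to F$ are bounded and linear, and the $U_i:F\to F$ are $\zeta_i$-generalized demimetric. Put $l_i=\zeta_i/|\zeta_i|$, choose $v,x_0,x_1\in E$, and consider

$$\begin{cases}
Jw_n=Jx_n+\theta_n(Jx_n-Jx_{n-1}),\\
Jz_{n,i}=Jw_n-r_{n,i}l_iT_i^*J_F(T_iw_n-U_iT_iw_n),\\
y_{n,i}=J^{B_i}_{\lambda_{n,i}}J^{-1}(Jz_{n,i}-\lambda_{n,i}A_iz_{n,i}),\\
Jx_{n+1}=\alpha_nJv+\sum_{i=1}^m\gamma_{n,i}Jy_{n,i}.
\end{cases}\tag{1}$$

Theorem 3.2 of [5] proves strong convergence of (1) with the sign of the inertial term reversed, under the safeguard

$$0\le\theta_n\le\bar\theta_n:=\min\Big\{\theta^*,\frac{\varepsilon_n}{\|Jx_n-Jx_{n-1}\|}\Big\},\tag{2}$$

where $\theta^*<1$, $\varepsilon_n=o(\alpha_n)$ and $\varepsilon_n/0=\infty$. With the reversed sign, $Jw_n$ is a convex combination of $Jx_n$ and $Jx_{n-1}$, and inequality (9) of [5] depends on this.

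The Hilbert space theory suggests that one could restore the forward sign and replace (2) by a small constant coefficient. We show that this is false, and that even $\theta_n\to0$ is insufficient. Our results are summarized below. All spaces are 2-uniformly convex, and the last column concerns regularly decaying parameters and a sufficiently late start.

| Class of spaces | Convergence if | Counterexample if |
|---|---|---|
| Uniformly smooth, with (2) | $\varepsilon_n=o(\sqrt{\alpha_n})$ | $\liminf\varepsilon_n/\sqrt{\alpha_n}>0$, for every $\theta^*\in(0,1)$ |
| Uniformly smooth, no safeguard | $\theta_n=O(\sqrt{\alpha_n})$ | $\theta_n/\sqrt{\alpha_n}\to\infty$ |
| $p$-uniformly smooth, $1<p<2$, no safeguard | $\theta_n=o(\alpha_n^{1/p-1/2})$ | $\liminf\theta_n/\alpha_n^{1/p-1/2}>0$ |

The counterexamples exploit a duality mapping that changes sharply over a short step and hardly at all over the following long step. Extrapolation gains energy from each such pair of steps. We overlap infinitely many pairs so that the whole orbit lies on the graph of one monotone operator.

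Prescribing an orbit and then fitting a problem to it is an established technique. It has been used for mirror descent [6] and for the Euclidean heavy-ball method [7, 8]. Those examples do not concern vanishing inertia. In the convergence proof, the use of quadratic error terms follows [3], the summation weights are those of Attouch and Cabot [9], and the last-crossing argument is in the spirit of Maingé [10].

## 2 Preliminaries

Throughout, $E$ is 2-uniformly convex and uniformly smooth. It is *$p$-uniformly smooth*, $1<p\le2$, if its modulus of smoothness is $O(t^p)$. We write $q=p/(p-1)$ and

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

The function $u\mapsto\phi(x,J^{-1}u)$ is convex, and

$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle .\tag{3}$$

In particular, $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$. We use the following standard facts.

- A smooth space is 2-uniformly convex exactly when $\phi(x,y)\ge c\|x-y\|^2$ for some $c>0$ [11]. We fix such a $c$. Then $J^{-1}$ is $1/c$-Lipschitz.
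- Uniform smoothness is equivalent to uniform continuity of $J$ on bounded sets. Also, $p$-uniform smoothness is equivalent to an estimate $\|Jx-Jy\|\le LR^{2-p}\|x-y\|^{p-1}$ for $\|x\|,\|y\|\le R$ [12].
- For nonempty closed convex $\Omega$, the minimizer $x^*=\Pi_\Omega v$ of $\phi(\cdot,v)$ on $\Omega$ satisfies $\langle z-x^*,Jv-Jx^*\rangle\le0$ for all $z\in\Omega$ [13].

An operator $A:E\to E^*$ is *$\eta$-inverse strongly monotone* if $\langle x-y,Ax-Ay\rangle\ge\eta\|Ax-Ay\|^2$. If $B$ is maximal monotone, then its resolvent $J_\lambda^B=(J+\lambda B)^{-1}J$ is single-valued and everywhere defined, and $A+B$ is maximal monotone [14].

Let $F$ be smooth, strictly convex and reflexive. A mapping $U:F\to F$ with a fixed point is *$\zeta$-generalized demimetric*, $\zeta\ne0$, if

$$\zeta\langle x-z,J_F(x-Ux)\rangle\ge\|x-Ux\|^2\qquad(x\in F,\ z\in\operatorname{Fix}(U)).$$

Its fixed point set is closed and convex [15].

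**Lemma 2.1** *For $x,z\in E$ and $e\in E^*$,*

$$\phi\big(z,J^{-1}(Jx+e)\big)\le\phi(z,x)+2\langle x-z,e\rangle+\|e\|^2/c .\tag{4}$$

*If $E$ is $p$-uniformly smooth, there is a constant $C$ such that*

$$\|Jx-Jy\|^q\le CR^{q-2}\phi(x,y)\qquad(\|x\|,\|y\|\le R).\tag{5}$$

*Proof* Let $Jw=Jx+e$. Then

$$\phi(x,w)=2\langle w-x,e\rangle-\phi(w,x)\le2\|w-x\|\|e\|-c\|w-x\|^2\le\|e\|^2/c,$$

and (3) gives (4).

For (5), choose $L'\ge2$ such that $\phi(x+h,x)\le L'R^{2-p}\|h\|^p$ whenever $\|x\|,\|h\|\le R$. Put $d=\|Jx-Jy\|\le2R$. Choose $h$ with $\langle h,Jx-Jy\rangle=-d\|h\|$ and $L'R^{2-p}\|h\|^{p-1}=d$. Then $\|h\|\le R$, and (3) gives $0\le\phi(x+h,y)\le\phi(x,y)-d\|h\|$. This is (5). □

## 3 Main results

We assume that $F$ is as in Section 2, $U_i$ is $\zeta_i$-generalized demimetric, $I-U_i$ is demiclosed at zero, $A_i$ is $\eta_i$-inverse strongly monotone, $B_i$ is maximal monotone, and $\Omega\neq\emptyset$. The parameters in (1) satisfy:

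(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $0<\inf_n\lambda_{n,i}\le\sup_n\lambda_{n,i}<2\eta_ic$;

(iii) $\alpha_n+\sum_i\gamma_{n,i}=1$ and $\inf_n\gamma_{n,i}>0$;

(iv) for some $\epsilon_0\in(0,1)$, whenever $d_{n,i}:=T_iw_n-U_iT_iw_n\ne0$,

$$\epsilon_0\le r_{n,i}\le(1-\epsilon_0)\frac{2c\|d_{n,i}\|^2}{|\zeta_i|\,\|T_i^*J_Fd_{n,i}\|^2}.$$

Conditions (i)–(iii) are those of [5]. Condition (iv) is the step rule of [5], with smoothness constant $1/c$ for $E^*$ and a relative margin in place of an additive one. The two rules admit the same bounded step sequences. The denominator is nonzero by (7) below.

Define

$$G_{n,i}=Jw_n-Jz_{n,i},\qquad J\bar x_n=\sum_i\frac{\gamma_{n,i}}{1-\alpha_n}Jy_{n,i},$$

$$S_n=\sum_i\big(\|G_{n,i}\|^2+\phi(y_{n,i},z_{n,i})+\phi(\bar x_n,y_{n,i})\big).$$

**Lemma 3.1** *Under these assumptions there are $\mu,C>0$ such that, for all $x^*\in\Omega$,*

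$$\phi(x^*,y_{n,i})\le\phi(x^*,z_{n,i})\le\phi(x^*,w_n),$$

$$\phi(x^*,\bar x_n)\le\phi(x^*,w_n)-\mu S_n,\qquad\|\bar x_n-w_n\|^2\le CS_n.\tag{6}$$

*If $w_n$ is bounded and $S_n\to0$ along a subsequence, then every weak cluster point of $x_{n+1}$ along that subsequence belongs to $\Omega$.*

*Proof* We suppress the indices. The demimetric inequality gives

$$l\langle w-x^*,T^*J_Fd\rangle\ge\|d\|^2/|\zeta|.\tag{7}$$

By (iv), $2\langle w-x^*,G\rangle\ge\|G\|^2/(c(1-\epsilon_0))$. Hence (4) yields

$$\phi(x^*,z)\le\phi(x^*,w)-(\epsilon_0/c)\|G\|^2.$$

By (3) and the monotonicity of $B$,

$$\begin{aligned}
\phi(x^*,z)-\phi(x^*,y)-\phi(y,z)&\ge2\lambda\langle y-x^*,Az-Ax^*\rangle\\
&\ge2\lambda\big(\eta\|Az-Ax^*\|^2-\|y-z\|\|Az-Ax^*\|\big)\\
&\ge-\frac{\lambda}{2\eta c}\phi(y,z).
\end{aligned}$$

Expanding $\phi$ also gives

$$\phi(x^*,\bar x_n)=\sum_i\frac{\gamma_{n,i}}{1-\alpha_n}\big(\phi(x^*,y_{n,i})-\phi(\bar x_n,y_{n,i})\big).$$

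Together with (ii) and (iii), these relations prove the inequalities for $\phi$. The last inequality of (6) follows from $\|\bar x-w\|\le\|\bar x-y\|+\|y-z\|+\|G\|/c$.

Along the given subsequence, the distances between $w_n$, $z_{n,i}$, $y_{n,i}$, $\bar x_n$ and $x_{n+1}$ tend to zero. Let $\hat x$ be a weak cluster point. By (7) and (iv), $d_{n,i}\to0$, so demiclosedness gives $T_i\hat x\in\operatorname{Fix}(U_i)$. Moreover,

$$(Jz-Jy)/\lambda+Ay-Az\in(A+B)y,$$

and the left side tends to zero in norm. Maximal monotonicity gives $0\in(A_i+B_i)\hat x$. □

**Theorem 3.2** *Under the assumptions above, including (i)–(iv), let $0\le\theta_n\le\theta^*<1$. Suppose that one of the following holds:*

(A) $\theta_n\|Jx_n-Jx_{n-1}\|=o(\sqrt{\alpha_n})$;

(B) $\theta_n=O(\sqrt{\alpha_n})$;

(C) *$E$ is $p$-uniformly smooth for some $p\in(1,2]$, and $\theta_n=o(\alpha_n^{1/p-1/2})$.*

*Then the sequence generated by (1) converges strongly to $\Pi_\Omega v$.*

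*Proof* The set $\Omega$ is closed and convex. Put $x^*=\Pi_\Omega v$ and

$$a_n=\phi(x^*,x_n),\quad e_n=\theta_n(Jx_n-Jx_{n-1}),\quad\chi_n=2\langle x_{n+1}-x^*,Jv-Jx^*\rangle.$$

*Step 1: a second-order recursion.* Let $J\tilde x=\alpha_nJx^*+(1-\alpha_n)J\bar x_n$. By (3) and convexity,

$$a_{n+1}-\alpha_n\chi_n\le\phi(x^*,\tilde x)\le(1-\alpha_n)\phi(x^*,\bar x_n).$$

Identity (3) also gives

$$2\langle x_n-x^*,e_n\rangle=\theta_n\big(a_n-a_{n-1}+\phi(x_n,x_{n-1})\big)\le\theta_n(a_n-a_{n-1})+2\|x_n-x_{n-1}\|\|e_n\|.$$

Put $\theta_n'=(1-\alpha_n)\theta_n$ and $\mathcal E_n=2\|x_n-x_{n-1}\|\|e_n\|+\|e_n\|^2/c$. Combining these inequalities with (4) and (6), we obtain

$$a_{n+1}-a_n-\theta_n'(a_n-a_{n-1})\le\alpha_n(\chi_n-a_n)-(1-\alpha_n)\mu S_n+\mathcal E_n.\tag{8}$$

*Step 2: the inertial error.* Fix $N$ and $R\ge1$ such that $a_n\le R^2$ for all $n\le N+1$. Below, $C$ denotes constants independent of $n$, $N$, $R$ and $\delta$. By Lemma 3.1, the points $w_n,z_{n,i},y_{n,i},\bar x_n,x_{n+1}$ have norm at most $CR$ for $n\le N$. For $2\le n\le N+1$, set

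$$Q_n=S_{n-1}+\|e_{n-1}\|^2+(\alpha_{n-1}+\alpha_n)R^2,$$

so that $Q_n\le CR^2$. We claim that for each $\delta\in(0,1/2)$ there is $n_\delta$, independent of $N$ and $R$, such that

$$\|e_n\|^2\le\delta Q_n\qquad(n_\delta\le n\le N+1).\tag{9}$$

Under (A) this is immediate. Under (B) or (C) we have $\theta_n\to0$ and

$$\|e_n\|\le\theta_n\big(D_n+\|e_{n-1}\|+C\alpha_{n-1}R\big),\qquad D_n:=\|J\bar x_{n-1}-Jw_{n-1}\|.$$

It therefore suffices to estimate $\theta_n^2D_n^2$. Let $\delta'>0$ be arbitrary.

Under (B), use (6) and the homogeneity and uniform continuity of $J$. They give $D_n^2\le\delta'R^2+C_{\delta'}S_{n-1}$, and hence

$$\theta_n^2D_n^2\le C\delta'\alpha_nR^2+C_{\delta'}\theta_n^2S_{n-1}.$$

Under (C), write $D_n\le\|J\bar x-Jy\|+\|Jy-Jz\|+\|G\|$ at index $n-1$ and apply (5). This gives $D_n^q\le CR^{q-2}S_{n-1}$, which suffices if $p=2$. If $p<2$, Young's inequality gives

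$$\theta_n^2D_n^2\le\delta'S_{n-1}+C_{\delta'}\theta_n^{2q/(q-2)}R^2.$$

Since $(q-2)/(2q)=1/p-1/2$, we have $\theta_n^{2q/(q-2)}=o(\alpha_n)$. This proves (9).

Next, pass from $x_n$ to $x_{n-1}$ through $\bar x_{n-1}$ and $w_{n-1}$. Since $J^{-1}$ is Lipschitz, (6) gives $\|x_n-x_{n-1}\|^2\le CQ_n$. Thus $\mathcal E_n\le C\sqrt\delta\,Q_n$. Summing the definition of $Q_n$ and absorbing $\sum\|e_n\|^2$ by (9), we find

$$\sum_{n=K}^N\mathcal E_n\le C\sqrt\delta\Big(R^2+\sum_{n=K}^N(S_n+\alpha_nR^2)\Big)\qquad(n_\delta\le K\le N).\tag{10}$$

*Step 3: summation.* Define

$$t_n=1+\theta'_{n+1}+\theta'_{n+1}\theta'_{n+2}+\cdots,\qquad L_n=a_n+\theta_n't_n(a_n-a_{n-1}).$$

Then $1\le t_n\le(1-\theta^*)^{-1}$, and $L_{n+1}-L_n$ is $t_n$ times the left side of (8). Since $|a_n-a_{n-1}|\le CR\|Jx_n-Jx_{n-1}\|$, estimate (9) gives $|L_n-a_n|\le CR\|e_n\|\le C\sqrt\delta R^2$.

Multiply (8) by $t_n$, sum, apply (10), and rename $\delta$. For every $\delta>0$ there is then a threshold, independent of $N$ and $R$, such that every $K\le N$ beyond it satisfies

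$$a_{N+1}-a_K+\sum_{n=K}^NW_n\le\delta R^2,\qquad W_n:=\frac\mu4S_n+t_n\alpha_n(a_n-\chi_n-\delta R^2).\tag{11}$$

*Step 4: boundedness.* Suppose that $a_n$ is unbounded. Take $\delta=1/8$ and arbitrarily large record values $R^2=a_{N+1}=\max_{n\le N+1}a_n$. Let $K\le N$ be the last index with $a_K\le R^2/2$. Then $K\to\infty$ as $R\to\infty$.

Since $|\chi_n|\le CR$, for large $R$ we have $W_n\ge0$ when $K<n\le N$, and $W_K\ge-C\alpha_KR^2$. Now (11) gives $1/2\le1/8+C\alpha_K$, a contradiction.

*Step 5: convergence.* Fix $R\ge1$ with $\sup a_n\le R^2$. Let $\omega>0$ and $\delta=\omega/(4R^2)$. We claim that, for large $n$,

$$a_n>\omega\quad\Longrightarrow\quad W_n\ge\alpha_n\omega/4.\tag{12}$$

Otherwise there is a subsequence on which $S_n\to0$ and $\chi_n>\omega/2$. But Lemma 3.1 and the variational inequality for $\Pi_\Omega v$ give $\limsup\chi_n\le0$ on that subsequence.

By (11), (12) and $\sum\alpha_n=\infty$, we have $a_n\le\omega$ infinitely often. For large $N$, let $K\le N$ be the last such index. Then (11) and (12) give $a_{N+1}\le5\omega/4+O(\alpha_K)$. Since $\omega$ is arbitrary, $a_n\to0$, and so $x_n\to x^*$. □

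We turn to optimality. Take $m=1$, $A_1=0$, $F=E$, $T_1=U_1=I$ and $\lambda_{n,1}=1$. Conditions (ii)–(iv) hold, and (1) becomes

$$\begin{cases}Jw_n=Jx_n+\theta_n(Jx_n-Jx_{n-1}),\\ Jx_{n+1}=\alpha_nJv+(1-\alpha_n)J(J_1^Bw_n).\end{cases}\tag{13}$$

**Definition 3.3** A sequence $\sigma_n\in(0,1)$ is *regular* if $\sigma_n\to0$ and $\sigma_{n+1}/\sigma_n=1+o(\sigma_n)$.

A sequence $\{x_n\}_{n\ge n_1-1}$ is a *divergent orbit for $(\alpha_n,\sigma_n)$* if it does not converge weakly and there is $v\in E$ with the following property. For every choice of $\theta_n\in[\sigma_n,1]$, there is a maximal monotone $B$ such that $0\in Bv$ and (13) holds for all $n\ge n_1$.

For example, $(n+1)^{-s}$ is regular for $0<s<1$. In a divergent orbit the anchor is itself a solution. Tails and positive multiples of divergent orbits are again divergent orbits.

We now construct the spaces. Let $H=\mathbb Rf_0\oplus\bigoplus_{k\ge k_0}H_k$ be a Hilbert sum with norm $|\cdot|$, where $k_0\ge1$, $|f_0|=1$ and each $H_k$ is a copy of $\ell_2$. Let $P_k$ be the orthogonal projection onto $H_k$. Given numbers $\tau_k\in(0,1]$, define

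$$N_k(x)=\max_{0\le r\le1}\Big\{r|P_kx|+\frac{1-r^2}{2}\tau_k|x|\Big\},\qquad\|x\|_X=|x|+\sum_{k\ge k_0}2^{-k}N_k(x).$$

Put $X=(H,\|\cdot\|_X)$ and $E(\tau)=X\oplus_2\ell_2$. We identify $X^*$ with $H$ through the inner product.

**Lemma 3.4** *The space $E(\tau)$ is 2-uniformly convex and uniformly smooth, and its norm is within a factor $1+2^{1-k_0}$ of a Hilbert norm. If $1<p<2$ and $\tau_k=2^{-k(q-1)}$, it is $p$-uniformly smooth.*

*Proof* Each $N_k$ is a maximum of seminorms. With $a=|P_kx|$ and $b=\tau_k|x|$, it equals $a$ if $a\ge b$, and $(a^2+b^2)/(2b)$ otherwise. Hence $N_k(x)\le|x|$, which gives the norm comparison. For $x\neq0$,

$$\nabla N_k(x)=R_k(x)+\frac{1-|R_k(x)|^2}{2}\,\tau_k\frac{x}{|x|},\qquad R_k(x)=\frac{P_kx}{\max\{|P_kx|,\tau_k|x|\}}.\tag{14}$$

If $|x|=1$, then $R_k(x)$ is the projection of $P_kx/\tau_k$ onto the unit ball. Therefore

$$|\nabla N_k(x)-\nabla N_k(y)|\le\min\{2,\,3|x-y|/\tau_k\}\qquad(|x|=|y|=1).$$

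On this sphere, the gradient of $\|\cdot\|_X$ has modulus of continuity at most $t+\sum_k2^{-k}\min\{2,3t/\tau_k\}$, which tends to zero with $t$. If $2^{-k}=\tau_k^{p-1}$, splitting the sum at $\tau_k=t$ shows that it is $O(t^{p-1})$. This proves the smoothness assertions for $X$.

Now let $\|x\|_X=\|y\|_X=1$, and put $\hat x=x/|x|$ and $\hat y=y/|y|$. Since $|x|,|y|\in[1/2,1]$,

$$2-\|x+y\|_X\ge|x|+|y|-|x+y|=\frac{|x||y|\,|\hat x-\hat y|^2}{|x|+|y|+|x+y|}\ge\frac{|\hat x-\hat y|^2}{16}.$$

Also $\|x-y\|_X\le2\|\hat x-\hat y\|_X\le4|\hat x-\hat y|$. Thus $X$ is 2-uniformly convex. By the characterizations in Section 2, all these properties pass to $X\oplus_2\ell_2$. □

**Proposition 3.5** *There is an absolute constant $\kappa\in(0,1/8]$ with the following property. Let $\alpha_n$ satisfy (i), let $\sigma_n$ be regular, and let $h_n>0$ satisfy*

$$h_n\to0,\qquad h_{n+1}/h_n=1+o(\sigma_n),\qquad\alpha_n=O(\sigma_n^2h_n^2).$$

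*For large $n$, let $k(n)$ be the integer with $k(n)\equiv n\pmod2$ and $h_n\le2^{-k(n)}<4h_n$. Suppose that*

$$\tau_{k(n)}\le\kappa^2\sigma_n^2h_n\qquad\text{for large }n.\tag{15}$$

*Then $E(\tau)$ contains a divergent orbit for $(\alpha_n,\sigma_n)$ with $\|Jx_n-Jx_{n-1}\|=O(h_n)$. If $\alpha_n=o(\sigma_n^2h_n^2)$, the orbit can be chosen unbounded.*

*Proof* All time indices are large. In Steps 1–3 the constants in $O(\cdot)$ are absolute, although the index beyond which an estimate holds may depend on $\kappa$ and on the given sequences.

*Step 1: the orbit.* Put

$$\pi_n=2^{-k(n)},\quad g_n=\kappa\sigma_nh_n^2,\quad\ell_n=g_n/\pi_n,\quad s_n=2\tau_{k(n)},\quad\beta_n=\sigma_ng_n.$$

The hypotheses give $\sum\beta_n=\infty$, $\beta_{n+1}/\beta_n\to1$ and

$$\ell_n\le\kappa\sigma_n\pi_n,\quad s_n\le8\kappa\sigma_n\ell_n\le\ell_n,\quad g_n-g_{n-1}=o(\beta_n),\quad\alpha_n=o(\sigma_n).\tag{16}$$

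Choose an orthonormal sequence $f_n\in H_{k(n)}$. With $\rho_n\in\ell_2$ to be specified in Step 4, set

$$\xi_n=f_0+s_nf_n+\ell_{n-1}f_{n-1},\qquad y_n=(\xi_n,\rho_n),\qquad v=(f_0,0).$$

Thus each coordinate $f_j$ makes a short step, then a long step, and then returns to zero. Define

$$Jx_{n+1}=\alpha_nJv+(1-\alpha_n)Jy_n.$$

This sequence does not depend on the inertial coefficients. Given $\theta_n\in[\sigma_n,1]$, define $w_n$ by (13) and write

$$Jw_n-Jy_n=(b_n,b_n')\in H\times\ell_2.$$

It suffices to show that the pairs $(y_n,Jw_n-Jy_n)$, $n\ge n_1$, together with $(v,0)$, form a monotone set. Indeed, any maximal monotone extension $B$ then satisfies $0\in Bv$ and $J_1^Bw_n=y_n$.

*Step 2: the duality mapping along the orbit.* We have $k(n)\ne k(n-1)$ and $|\xi_n|\le2$. By (14), the gradient $\nabla N_k(\xi_n)$ equals $f_n$ for $k=k(n)$, equals $f_{n-1}$ for $k=k(n-1)$, and equals $\tau_k\xi_n/(2|\xi_n|)$ otherwise. Hence

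$$J_X\xi_n=\|\xi_n\|_X\Big(\nu_n\frac{\xi_n}{|\xi_n|}+\pi_nf_n+\pi_{n-1}f_{n-1}\Big),\qquad\nu_n=1+\frac12\sum_{k\ne k(n),k(n-1)}2^{-k}\tau_k.$$

Put $\nu=\|f_0\|_X\in[1,2]$, so that $J_Xf_0=\nu^2f_0$. By (16), $|\xi_n|=1+O(g_n)$, $\nu_n=\nu+O(g_n)$ and

$$\|\xi_n\|_X=\nu_n|\xi_n|+\pi_ns_n+g_{n-1}=\nu+O(g_n).$$

In particular,

$$|J_X\xi_n-J_Xf_0|=O(h_n).\tag{17}$$

Using (16) again, the $f_j$-coordinates of both $Jy_n$ and $Jx_{n+1}$ are $\nu\pi_j(1+O(\kappa\sigma_j))$ when $n\in\{j,j+1\}$, and vanish otherwise. The $f_j$-coordinate $b_n^j$ of $b_n$ therefore satisfies

$$\frac{b_n^j}{\nu\pi_j}=\begin{cases}
-1+O(\kappa\sigma_j),&n=j,\\
\theta_{j+1}+O(\kappa\sigma_j),&n=j+1,\\
1+O(\kappa\sigma_j),&n=j+2,\\
-\theta_{j+3}+O(\kappa\sigma_j),&n=j+3,\\
0,&\text{otherwise}.
\end{cases}\tag{18}$$

These estimates are uniform in the choice of the $\theta_n$.

*Step 3: strict monotonicity in $X$.* Give the pair $(v,0)$ the index $\infty$, with $\xi_\infty=f_0$ and with $b_\infty$, $b'_\infty$, $\rho_\infty$, $\beta_\infty$ all zero. For $n\ne j$, put

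$$\Gamma(n,j)=\langle\xi_n-f_0,b_n-b_j\rangle.$$

Then $\Gamma(\infty,j)=0$. For finite $n$,

$$\Gamma(n,j)=s_n(b_n^n-b_j^n)+\ell_{n-1}(b_n^{n-1}-b_j^{n-1}).$$

The first term is $O(s_n\pi_n)=O(\kappa\beta_n)$. Applying (18) and $\theta_n\ge\sigma_n$ to the second gives

$$\Gamma(n,j)\ge\nu g_{n-1}\big(\sigma_n+\mathbf 1_{\{j=n-1\}}-\mathbf 1_{\{j=n+1\}}\big)-O(\kappa\beta_n).$$

The indicator terms occur only for consecutive indices. Their total contribution to $\Gamma(n,n+1)+\Gamma(n+1,n)$ is $\nu(g_n-g_{n-1})=o(\beta_n)$. Fix $\kappa$ small enough, and then $n_1$ large enough. For all distinct $n,j\in\{n_1,n_1+1,\dots,\infty\}$ we obtain

$$\langle\xi_n-\xi_j,b_n-b_j\rangle=\Gamma(n,j)+\Gamma(j,n)\ge\tfrac12(\beta_n+\beta_j).\tag{19}$$

*Step 4: motion in $\ell_2$.* An *excursion of height $a$* is a finite stretch of time during which one coordinate of $\rho_n$ moves within $[0,a]$ from $0$ to $a$ and back, while the others vanish. Throughout the stretch we require

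$$\|\rho_n-\rho_{n-1}\|\le\frac{\beta_n}{100a},\qquad\alpha_n\le\frac{\beta_n}{100a^2}.\tag{20}$$

Since $\sum\beta_n=\infty$, the speed limit allows an excursion to finish in finite time.

If $\alpha_n=O(\beta_n)$, perform infinitely many excursions of one sufficiently small height in the first coordinate. If $\alpha_n=o(\beta_n)$, perform instead, for each $i\ge1$, one sufficiently late excursion of height $i$ in the $i$th coordinate. In both cases keep $\rho_n=0$ outside the excursions, and leave at least three idle steps between them.

By definition,

$$b_n'=-(\rho_n-\rho_{n-1})+\theta_n(\rho_{n-1}-\rho_{n-2})-(1+\theta_n)\alpha_{n-1}\rho_{n-1}+\theta_n\alpha_{n-2}\rho_{n-2}.$$

This vector has at most one nonzero coordinate. If $a$ is the height belonging to that coordinate, (20) gives $\|b'_n\|\le\beta_n/(10a)$. That coordinate of every $\rho_j$ lies in $[0,a]$. Consequently

$$|\langle\rho_n-\rho_j,b_n'-b_j'\rangle|\le\tfrac1{10}(\beta_n+\beta_j).$$

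Together with (19), this proves the required monotonicity.

The $\ell_2$-component of $x_{n+1}$ is $(1-\alpha_n)\rho_n$. In the first case its first coordinate has cluster points $0$ and $a$. In the second case it is unbounded. Finally, (17) and (20) give $\|Jx_n-Jx_{n-1}\|=O(h_n)$. □

**Theorem 3.6** *Let $\delta>0$.*

(a) *For each $p\in(1,2)$ there is a 2-uniformly convex, $p$-uniformly smooth space $E_p$, $(1+\delta)$-isomorphic to $\ell_2$, with the following property. If $\alpha_n$ satisfies (i), $\sigma_n$ is regular and $\alpha_n^{1/p-1/2}=O(\sigma_n)$, then $E_p$ contains a divergent orbit for $(\alpha_n,\sigma_n)$ with*

$$\sigma_n\|Jx_n-Jx_{n-1}\|=O\big(\sigma_n^{p/(2-p)}\big).$$

*If $\alpha_n^{1/p-1/2}=o(\sigma_n)$, the orbit can be chosen unbounded.*

(b) *Suppose that $\alpha_n$ satisfies (i), $\sigma_n$ is regular and $\sqrt{\alpha_n}=o(\sigma_n)$. Then some 2-uniformly convex and uniformly smooth space, $(1+\delta)$-isomorphic to $\ell_2$, contains an unbounded divergent orbit for $(\alpha_n,\sigma_n)$.*

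*Proof* Choose $k_0$ with $2^{1-k_0}\le\delta$.

(a) Let $E_p=E(\tau)$ with $\tau_k=2^{-k(q-1)}$. Put $h_n=h\sigma_n^{2/(q-2)}$, where $h>0$ satisfies $4^{q-1}h^{q-2}\le\kappa^2$. Then

$$\tau_{k(n)}\le(4h_n)^{q-1}\le\kappa^2\sigma_n^2h_n,\qquad\sigma_nh_n=h\sigma_n^{p/(2-p)}.$$

Lemma 3.4 and Proposition 3.5 give the assertion.

(b) The numbers $u_n=\sup_{j\ge n}(\alpha_j/\sigma_j^2)^{1/4}$ decrease to zero. Define $h_1=u_1$ and

$$h_{n+1}=\max\{u_{n+1},(1-\sigma_n^2)h_n\}.$$

Then $1-\sigma_n^2\le h_{n+1}/h_n\le1$. Since $\sum\sigma_n^2=\infty$, we have $h_n\to0$. Moreover, $\alpha_n/(\sigma_n^2h_n^2)\le u_n^2\to0$. Each value of $k(n)$ occurs only finitely often, so we can choose $\tau_k\in(0,1]$ satisfying (15). Apply Lemma 3.4 and Proposition 3.5. □

## 4 Applications

Fix $p\in(1,2)$ and the space $E_p$ of Theorem 3.6.

### 4.1 Constant inertia

**Corollary 4.1** *Let $\alpha_n$ satisfy (i), and let $\theta\in(0,1)$. There is a maximal monotone operator on $E_p$ with a zero for which (13), with $\theta_n=\theta$ and a sufficiently late starting index, has an unbounded orbit.*

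*Proof* Put $u_n=\sup_{j\ge n}\alpha_j^{(1/p-1/2)/2}$, $\sigma_1=u_1$ and $\sigma_{n+1}=\max\{u_{n+1},\sigma_n-\sigma_n^3\}$. Then $\sigma_n$ is regular and $\alpha_n^{1/p-1/2}=o(\sigma_n)$. Since $\sigma_n\le\theta$ eventually, Theorem 3.6(a) applies. □

Thus no positive constant can take the place of the Alvarez–Attouch bound $1/3$, even for norms arbitrarily close to a Hilbert norm.

### 4.2 The safeguard

**Corollary 4.2** *Let $\theta^*\in(0,1)$.*

(a) *Under the assumptions of Section 3, algorithm (1) with the safeguard (2) converges strongly to $\Pi_\Omega v$ whenever $\varepsilon_n=o(\sqrt{\alpha_n})$.*

(b) *Suppose that $\alpha_n$ satisfies (i), $\alpha_{n+1}/\alpha_n=1+O(\sqrt{\alpha_n})$ and $\liminf\varepsilon_n/\sqrt{\alpha_n}>0$. Then, for some maximal monotone operator on $E_p$ with a zero, iteration (13) with $\theta_n=\bar\theta_n$ and a sufficiently late starting index has an orbit that does not converge weakly.*

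*Proof* Part (a) is case (A) of Theorem 3.2.

For (b), the sequence $\sigma_n=\alpha_n^{1/p-1/2}$ is regular because $\sqrt{\alpha_n}=o(\sigma_n)$. Theorem 3.6(a) gives a divergent orbit with $\sigma_n\|Jx_n-Jx_{n-1}\|=O(\sqrt{\alpha_n})$. Multiply it by a small positive constant and pass to a tail. Then $\sigma_n\|Jx_n-Jx_{n-1}\|\le\varepsilon_n$ and $\sigma_n\le\theta^*$. Hence $\bar\theta_n\in[\sigma_n,1]$, and Definition 3.3 supplies the operator. □

## 5 An example: power-law parameters

**Example 5.1** Let $\alpha_n=(n+n_0)^{-b}$ with $0<b\le1$. Call an inertial rule *admissible* for a class of spaces if (1) converges strongly for every integer $n_0\ge1$, every space in the class, and all data satisfying the assumptions of Section 3. Theorems 3.2 and 3.6 and the two corollaries give the following exact criteria, for any fixed $\theta^*\in(0,1)$.

- For 2-uniformly convex and uniformly smooth spaces, the rule $\theta_n=\theta^*(n+n_0)^{-s}$, $s\ge0$, is admissible if and only if $s\ge b/2$.
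- For 2-uniformly convex and $p$-uniformly smooth spaces, $1<p<2$, the same rule is admissible if and only if $s>b(1/p-1/2)$.
- For either class, the rule $\theta_n=\bar\theta_n$ with $\varepsilon_n=(n+n_0)^{-t}$ is admissible if and only if $t>b/2$.

By comparison, the condition $\varepsilon_n=o(\alpha_n)$ of [5] requires $t>b$.

## 6 Conclusions

For forward inertia in Eslamian's algorithm, with the step rule (iv), the safeguard can be relaxed from $o(\alpha_n)$ to $o(\sqrt{\alpha_n})$. For regularly decaying weights, $O(\sqrt{\alpha_n})$ is insufficient, however small $\theta^*$ is. Without a safeguard, the critical size of $\theta_n$ over all 2-uniformly convex and $p$-uniformly smooth spaces, $1<p<2$, is $\alpha_n^{1/p-1/2}$.

These optimality statements concern classes of spaces and general maximal monotone operators. They do not determine the best conditions for $L_p$ with its usual norm, or for problems in which every $B_i$ is a subdifferential.

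## References

1. Kimura, Y., Nakajo, K.: Strong convergence for a modified forward–backward splitting method in Banach spaces. J. Nonlinear Var. Anal. **3**, 5–18 (2019)
2. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. **4**, 1–17 (1964)
3. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
4. Lorenz, D.A., Pock, T.: An inertial forward-backward algorithm for monotone inclusions. J. Math. Imaging Vis. **51**, 311–325 (2015)
5. Eslamian, M.: Inertial Halpern-type iterative algorithm for the generalized multiple-set split feasibility problem in Banach spaces. J. Inequal. Appl. **2024**, 7 (2024)
6. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999
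7. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. Math. Program. (2025)
8. Pasechnyuk-Vilensky, D., Takáč, M.: Two answers on heavy-ball dynamics. arXiv:2610.09912
9. Attouch, H., Cabot, A.: Convergence rates of inertial forward-backward algorithms. SIAM J. Optim. **28**, 849–874 (2018)
10. Maingé, P.E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
11. Xu, H.K.: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
12. Xu, Z.B., Roach, G.F.: Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces. J. Math. Anal. Appl. **157**, 189–210 (1991)
13. Alber, Y.I.: Metric and generalized projection operators in Banach spaces: properties and applications. In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15–50. Dekker, New York (1996)
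14. Rockafellar, R.T.: On the maximality of sums of nonlinear monotone operators. Trans. Am. Math. Soc. **149**, 75–88 (1970)
15. Kawasaki, T., Takahashi, W.: A strong convergence theorem for countable families of nonlinear nonself mappings in Hilbert spaces and applications. J. Nonlinear Convex Anal. **19**, 543–560 (2018)
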